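# QuickeNing Does Not Accelerate on All Quadratics: A Lower Bound for Large Finite Memories in Four Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuickeNing algorithm of Lin, Mairal and Harchaoui applies L-BFGS with unit steps to the Moreau-Yosida regularization of an objective. Its guaranteed linear rate is $1-\Theta(q)$, where $1/q$ is the condition number after regularization, whereas Catalyst achieves $1-\Theta(\sqrt q)$. We show that this gap belongs to the algorithm. For every sufficiently large memory $l$ and every $q\le 14^{-l}$, we construct a problem on which the relative error after $k$ iterations is at least $\frac12(1-3^lq)^k$. In this example, (i) the objective is a strongly convex quadratic in four variables; (ii) all sub-problems are solved exactly; (iii) the algorithm starts with its prescribed initial matrix and an empty memory; (iv) every Quasi-Newton step is accepted and no update is skipped. The threshold on $l$ is not explicit, and small memories are not covered.

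## 1 Introduction

Generic acceleration schemes minimize a $\mu$-strongly convex function $f$ through its Moreau-Yosida regularization

$$F(x)=\min_z\Big\{f(z)+\frac\kappa2|z-x|^2\Big\},$$

whose condition number is at most $1/q$, with $q=\mu/(\mu+\kappa)$. Catalyst [4] applies Nesterov's method to $F$ and needs about $q^{-1/2}$ outer iterations per digit of accuracy. QuickeNing [5, 6] applies L-BFGS [7] instead. It is often faster in experiments, but its analysis only gives $q^{-1}$.

Quadratics are the natural place to look for a better guarantee. With exact line searches, L-BFGS reproduces conjugate gradients and terminates finitely [2]. With unit steps and unlimited memory, Rodomanov and Nesterov [10, Theorem 4.2] show that BFGS started from $I/\kappa$ satisfies, in dimension four,

$$F(x_k)-F^*\le q^{-1}\big[2(q^{-4/k}-1)\big]^k(F(x_0)-F^*). \tag{1}$$

Thus neither limited memory nor the absence of a line search is an obstacle by itself. Our contribution is to show that their combination is one, for every sufficiently large fixed memory.

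The closest negative results that we know concern other settings. Conjugate gradients converge only linearly after a wrong initial direction [1, 8]. Kuruzov, Dorofeev and Gasnikov [3] prove that exact subspace methods with short memories are not accelerated. Like them, we use an orbit of an orthogonal map, but their objectives are necessarily non-quadratic. Powell [9] analyzed unit-step BFGS on quadratics in two variables, and this planar dynamics is one of our building blocks. The difficulty here is that we may choose only a $4\times4$ matrix and a starting point. No step length, error or stored pair is at our disposal.

## 2 The Moreau-Yosida Regularization of a Quadratic

Let $qI\preceq A\prec I$ and $f(x)=\frac\kappa2x^TA(I-A)^{-1}x$. Then $f$ is $\mu$-strongly convex, $F(x)=\frac\kappa2x^TAx$, and the proximal point of $x_k$ is $z_k=(I-A)x_k$.

With exact sub-problems, QuickeNing tries $x_k-H_k\nabla F(x_k)$, where $H_k$ is the L-BFGS matrix built from $I/\kappa$ and the last $l$ pairs. The trial is accepted whenever it decreases $F$ by at least $|\nabla F(x_k)|^2/(4\kappa)$. Exact pairs always pass the skipping test of [5].

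From now on we use the variable $(\kappa A)^{1/2}x$, so that $F(x)=\frac12|x|^2$ and $H_0=A$. Define

$$s_k=-H_kx_k=\Delta_ku_k,\qquad \delta_k=x_k^TH_kx_k=\tau_k\Delta_k^2,\qquad P_k=I-u_ku_k^T,\qquad E_k=I-H_k,$$

where $u_k$ is a unit vector. Write $s_k=a_ku_{k-1}+b_k$ with $b_k\perp u_{k-1}$. Let $\Phi_k=P_{k-1}\cdots P_{\max(k-l,0)}$. To each stored index $j$ we attach the *row* $w_j=P_{k-1}\cdots P_{j+1}u_j$, whose dependence on $k$ is implicit.

**Proposition 1 (Basic properties of the iteration)**

1. *We have $E_k=\Phi_k(I-A)\Phi_k^T$, and*
$$H_k=\sum_jw_jw_j^T+\Phi_kA\Phi_k^T,\qquad \Phi_k^Tv=v-\sum_j(v\cdot w_j)u_j. \tag{2}$$
2. *We have $a_{k+1}=-x_{k+1}\cdot u_k=(\tau_k-1)\Delta_k$, and*
$$P_kx_{k+1}=x_k+\tau_ks_k,\qquad \Delta_ka_{k+1}=-x_k\cdot b_k-b_k\cdot b_k. \tag{3}$$
3. *Let $j=k-l$, $w=\Phi_{k+1}u_j$, $v=\Phi_{k+1}Au_j$ and $D_k=(1+u_j^TAu_j)ww^T-wv^T-vw^T$, with $D_k=0$ if $j<0$. Then*
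$$E_{k+1}=P_kE_kP_k+D_k,\qquad b_{k+1}=\tau_kP_kE_kb_k+D_kx_{k+1}. \tag{4}$$
4. *If $l|A|\le1$, every step is accepted.*

*Proof.* A BFGS update maps $E$ to $PEP$, and (2) follows by telescoping. Item 2 follows from $H_ku_{k-1}=u_{k-1}$ and $x_k\cdot s_k=-\delta_k$. Expanding the oldest projection gives $D_k$. Inserting (3) into $b_{k+1}=P_k(E_{k+1}x_{k+1}-x_{k+1})$ gives (4). Finally, $H_k\preceq I$, so $F$ decreases by at least $\delta_k/2$. By (2) and Cauchy-Schwarz, $x_k^TAx_k\le(1+l|A|)\delta_k$, and acceptance requires a decrease of only $x_k^TAx_k/4$. ∎

## 3 The Lower Bound and its Construction

**Theorem 2 (Lower bound for QuickeNing on quadratics)**
*There is an absolute constant $l_0$ with the following property. Let $l\ge l_0$, and let $\mu,\kappa>0$ satisfy $q=\mu/(\mu+\kappa)\le14^{-l}$. Then there are a $\mu$-strongly convex quadratic $f$ on $\mathbb R^4$ and a non-optimal point $x_0$ such that QuickeNing, with memory $l$ and exact sub-problems, accepts every step, skips no update, and satisfies*

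$$f(z_k)-f^*\ \ge\ \tfrac12\,(1-3^lq)^k\,(f(x_0)-f^*)\qquad\text{for all }k\ge0.$$

**On the size of the memory.** For fixed $l\ge l_0$, relative accuracy $\varepsilon\le1/4$ requires $\Omega(q^{-1}\log(1/\varepsilon))$ iterations. The order of the rate in [5] is therefore optimal. Since $3^lq\le q^{0.58}$, the Catalyst rate fails throughout the range $l_0\le l\le\log_{14}(1/q)$. By (1), a sufficiently large multiple of $\log(1/q)$ stored pairs lets the unit-step iteration reach any fixed accuracy in four variables before it discards a pair.

**On the choice of $\kappa$.** The Hessian of our example is much smaller than $\kappa$. Adding a fifth variable with a larger curvature $L$, started at its optimum, leaves the iterates unchanged. Hence choosing $\kappa$ in proportion to $L$ does not avoid the example.

**The mechanism.** The run consists of cycles of slightly more than $l$ steps. In each cycle, the method first converges inside a plane. Its steps then grow like Fibonacci numbers along a nearly fixed direction, for long enough to erase the other direction of that plane from memory. One cycle thus simulates one step of a subspace method that retains two directions. This reduced method has a slow periodic orbit. We select the retained direction in every cycle by tuning one parameter of the problem.

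## 4 Convergence Analysis

### 4.1 The reduced method

Let $K=\operatorname{diag}(\lambda,\lambda,1)$. A *state* is a triple $X=(y,u,d)$ in $\mathbb R^3$, with $u,d$ orthonormal, such that $n=u\times d$ satisfies $n^TKy\ne0$. For an angle $\chi$, set

$$y^+=y-\frac{1+y^TKy}{n^TKy}\,n,\qquad G_\chi(X)=\Big(y^+,\ u\cos\chi+d\sin\chi,\ \frac{y^+-y}{|y^+-y|}\Big).$$

**Lemma 3 (A recurrent state)** *There are $\lambda\in(0,1)$, a nonzero vector $\bar y$ that is not an eigenvector of $K$, and a state $X^*$ with the following property. Every state near $X^*$, and every state $(\bar y,u,d)$ with $u,d\perp\bar y$, can be sent to $X^*$ by a bounded positive number of maps $G_\chi$, within a fixed compact set of states.*

*Proof.* The next normal $n$ can be any unit vector orthogonal to $y^+-y$. So a sequence whose first increment is along the initial normal is realizable whenever its increments $v_i=y_{i+1}-y_i$ satisfy

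$$y_i^TKy_{i+1}=-1,\qquad v_{i-1}\cdot v_i=0. \tag{5}$$

Let $U$ rotate the first two coordinates by $\phi$ and reverse the third. Take $\phi=\pi/M$ with $M$ a large integer, and then take $\lambda$ small. A periodic solution of (5) is

$$y_i=c\,U^i(\varrho,0,1)^T,\qquad \varrho^2\cos\phi=\sin^{-2}(\phi/2),\qquad c^{-2}=1-\lambda\varrho^2\cos\phi.$$

Let $X^*$ be its state at $y_0$.

Nine constraints in (5) involve $y_2,y_3,y_4$. Suppose that a combination of their gradients in these variables vanishes, with coefficients $\alpha_1,\dots,\alpha_4$ and $\beta_1,\dots,\beta_5$ for the two types. With $Y_i=\alpha_iKy_0+\beta_iv_{-1}-\beta_{i+1}v_0$, this says that $Y_i=-U^{-2}Y_{i-1}$ for $i=2,3,4$. In the basis $(Ky_0,v_{-1},v_0)$, the last two coordinates $L_1,L_2$ of a vector $Y$ satisfy

$$L_1+L_2=\frac{Y^{(2)}}{c\varrho\sin\phi},\qquad L_1-L_2=\frac{Y^{(1)}-\lambda\varrho Y^{(3)}}{c\varrho(1-\cos\phi-2\lambda)}.$$

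The form $L_2-L_1U^{-2}$ vanishes on $Y_1,Y_2,Y_3$. It does not vanish on $(0,0,1)$, because $\lambda\neq0$. It does not vanish on $(1,\pm i,0)$, where $L_2/L_1$ is close to $-1$. These are eigenvectors of $U^{-2}$ with distinct eigenvalues, so $Y_1=0$ and all coefficients vanish. By the implicit function theorem, every state near $X^*$ can rejoin the periodic solution at $y_5,y_6$.

Next consider the line of points $v$ that can replace $y_{-1}$ as a predecessor of $y_0,y_1$. The function $v\cdot(y_0-v)$ is negative at $y_{-1}$. For $\lambda=0$ and $\phi\to0$, the line contains $y_0-(1,2+o(1),2)$, where the function equals $\varrho-7+o(1)>0$. For $\lambda=0$ the line lies in $\{v_3=-1\}$ and misses the third axis. For small $\lambda>0$, the function therefore has a zero $v$ that is not an eigenvector. Set $\bar y=-v/(v^TKv)$. Then $\bar y,v,y_0,y_1,\dots$ satisfies (5). ∎

### 4.2 BFGS in a plane

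Let $R=(1+\sqrt5)/2$. As we will see, the tangents of the angles between consecutive planar BFGS steps obey

$$t_{k+1}=\frac{t_k+t_{k-1}}{1+t_k^2}. \tag{6}$$

The origin is a saddle with multipliers $R$ and $-1/R$. Its unstable curve gives positive solutions $t_k=T(\vartheta+k)$, where $T$ is analytic and $T(\vartheta)=R^\vartheta+O(R^{3\vartheta})$ at $-\infty$. Put $N(\vartheta)=1-T(\vartheta-1)T(\vartheta)$, and define the total angle and the step length

$$\Theta(\vartheta)=\sum_{j\ge0}\arctan T(\vartheta-j),\qquad \Sigma(\vartheta)=T(\vartheta-1)\sqrt{1+T(\vartheta)^2}\,\prod_{j\ge1}\frac{N(\vartheta-j)}{\sqrt{1+T(\vartheta-j)^2}}.$$

**Lemma 4 (Sensitivity to the phase)** *As $j\to\infty$, locally uniformly in a complex strip around the real axis,*

$$\log N(\vartheta+j)=\tfrac j2\log\Lambda(\vartheta)+O(1),\qquad \log\Sigma(\vartheta+j)=\tfrac{j^2}4\log\Lambda(\vartheta)+O(j),$$

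*and $\Theta(\vartheta+8j)-2\pi j\to\Theta_\infty(\vartheta)$. The function $\Lambda$ is analytic and nonconstant. On $\mathbb R$, it satisfies $0<\Lambda\le1/4$, and $\Theta_\infty$ takes all real values.*

*Proof.* From (6),

$$N(\vartheta+1)=\frac{N(\vartheta)}{1+T(\vartheta)^2},\qquad T(\vartheta+1)-T(\vartheta-1)=T(\vartheta)N(\vartheta+1).$$

Thus $T(\vartheta+2j)$ increases, $N$ decays geometrically, and $T(\vartheta+2j)$ converges geometrically to a limit with $T_\infty(\vartheta)T_\infty(\vartheta+1)=1$. The same identities preserve this convergence under small complex perturbations. The asymptotics follow, with $\Lambda=(T_\infty+1/T_\infty)^{-2}$ and $\Theta_\infty(\vartheta+8)=\Theta_\infty(\vartheta)+2\pi$.

For nonconstancy we adapt Ushiki's argument against saddle connections [11]. If $\Lambda$ were constant, then $T_\infty\equiv1$. The unstable curve of the origin would share an arc with the strong stable curve of $(1,1)$, whose multiplier is $1/2$. Continue this curve analytically in the complex projective plane, and consider the connected Riemann surface of its local branches. The map (6) is birational, so it induces an automorphism of this surface, with fixed points of multipliers $R$ and $1/2$. By uniformization, the surface must be a sphere. But the two multipliers of a Möbius map have product one, a contradiction. ∎

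### 4.3 Scales and regular times

Set

$$\omega=e^{-l^{2/3}},\qquad\eta=\omega R^{-l},\qquad\bar q=2q/\eta^2,\qquad \|v\|^2=|v_1|^2+|v_2|^2+|v_3|^2+\bar q|v_4|^2.$$

Since $R^{16/3}<14$, we have $\bar q\le\eta^{10/3}$ for large $l$. All estimates are uniform in $q$, and compare moduli.

We write $a\prec b$, or $a=O^*(b)$, if $|a|\le e^{o(l)}|b|$. A quantity is *negligible* if it is $O(e^{-c\sqrt l})$ for some $c>0$. The symbol $\simeq$ denotes a negligible relative error for magnitudes, and a negligible difference for vectors, angles and phases. We take $A=\eta^2J$, where the form $J$ differs negligibly from $K\oplus\bar q$ with respect to $\|\cdot\|$. In particular, $v^TAv'=O(\eta^2\|v\|\|v'\|)$.

To obtain derivative bounds from Cauchy's estimate, we allow slightly complex data. Dot products and orthogonality are then bilinear, square roots are continued from real data, and $|\cdot|$ in estimates is the Hermitian norm. The identities (2)–(4) still hold. All the $u_j$ will have imaginary parts at most $l^{-2}$. Comparison with real unit vectors then shows that products of stored projections, and $E_k$, have norm at most $1+O(1/l)$, and that $\sum_j|w_j|^2=O(1)$.

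Suppose that $H_k$ leaves invariant a plane $V$ with orthonormal basis $(u,d)$, where $u=u_{k-1}$. Write

$$x_k=p-a_ku-hd,\quad p\perp V,\qquad r=Ra_k/h,\qquad r_j=|r|R^{j-k}.$$

The iteration is homogeneous, so we may rescale it to make $p_4=\bar q^{-1/2}$. We call $k$ *regular* if, after this rescaling,

$$\omega^2\le|r|\le\omega^{1/2},\qquad \eta^{0.01}\le|h|\le\eta^{-1.35},\qquad \Big|\frac{d\cdot s_k}{a_kr}-1\Big|\le\omega^{1/3}, \tag{7}$$

and, for all stored $j\le k-2$ and all $\psi\perp V$,

$$|w_j|\le lr_j,\qquad|\psi\cdot w_j|\le\eta^{0.99}r_j\|\psi\|,\qquad|p\cdot w_j|\le\eta^{1.3}r_j. \tag{8}$$

Its *phase* is $\vartheta=\log_Rr$. Its *state* $X=(y,u,d)$ consists of the first three coordinates of $p,u,d$. Orthonormality holds up to $O(\bar q)$, and we extend $G_\chi$ analytically by its formula. States will stay near the compact set of Lemma 3.

### 4.4 The growth phase

**Lemma 5 (Erasing the memory)** *At a time $k_1$, let $u,d,n,m$ be an orthogonal basis with $u=u_{k_1-1}$ and $d\parallel b_{k_1}$. Assume that $u,d,n$ are unit vectors with imaginary parts $O(l^{-3})$, that $\|m\|=O(1)$ and $\sqrt{\bar q}\,m_4\simeq1$, and that*

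$$x_{k_1}=-a_{k_1}u-hd+\xi n+\zeta m,\qquad |h|\asymp1,\quad\xi\prec\eta,\quad|\zeta|\le1.$$

*Assume that $a_{k_1},a_{k_1+1}$ have arguments $o(1)$ and comparable moduli $\eta e^{O(\sqrt l)}$. Put $g_k=|a_{k_1}|R^{k-k_1}$. For the old rows, those with $j\le k_1-2$, assume at time $k_1$ that*

$$\sigma_j:=|w_j|\prec g_{j+l},\qquad\alpha_j:=|d\cdot w_j|+|m\cdot w_j|\prec\eta^{0.99}g_{j+l},\qquad x_{k_1}\cdot w_j\prec\eta g_{j+l}.$$

*Define*

$$\Gamma=\eta^{1.9}+\sum_j\sigma_j\alpha_j,\qquad Z_j=\frac{(\sigma_j+\eta^2)(|x_{k_1}\cdot w_j|+\eta^2)}{g_{j+l}^2},\qquad\theta=l\Gamma+\sum_jZ_j.$$

*Then at $k_2=k_1+l-1$ there is an invariant plane $V$ as above, with $u'\simeq u$, $d'\simeq d$, $h'\simeq h$, and*

$$p=\zeta m+O(\theta+|\xi|),\qquad r\simeq R^l(a_{k_1+1}+a_{k_1}/R)/(\sqrt5\,h).$$

*The first and third conditions of (7) hold. Before rescaling, for stored $j\le k_2-2$ and $\psi\perp V$,*

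$$w_j=O(r_j),\qquad\psi\cdot w_j=O(\theta r_j\|\psi\|),\qquad p\cdot w_j\prec\eta^{1.98}r_j.$$

*Proof.* Note that $Z_j\prec\eta$ and $\theta\prec\eta^{0.99}$. Let $\beta_k=d\cdot b_k$. Let $\theta_k$ and $\theta_k'$ be the maxima of $|n\cdot b_i/\beta_i|$ and $|m\cdot b_i/\beta_i|$ over $k_1\le i\le k$. Both start at zero. We argue by induction, assuming $|a_i|\asymp g_i$, $|\beta_i|\asymp g_i^2$ and $\theta_i,\theta_i'\le\eta^{0.9}$ up to time $k$.

We have $u_k=(a_ku_{k-1}+b_k)/\Delta_k$, and $P_kw=w-(w\cdot b_k)u_k/\Delta_k$ for $w\perp u_{k-1}$. Summing geometric series gives the following bounds.

- $u_k=u+O(g_k)$, $n\cdot u_k=O(\theta_kg_k)$ and $m\cdot u_k=O(\theta'_kg_k)$.
- New rows with $j\le k-2$ satisfy $w_j=O(g_j)$, $n\cdot w_j=O(\theta_kg_j)$ and $m\cdot w_j=O(\theta_k'g_j)$.
- Up to time $k+1$, the products of an old row with $u,d,m$ are $O(\alpha_j+\theta_kg_k\sigma_j)$. By (3), its product with $x$ changes by $O(g_k^2(\alpha_j+\theta_k\sigma_j))$.

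In particular, $\|\Phi^Tx\|$ and $\|\Phi^Tm\|$ are bounded, and

$$D_kx_{k+1}=g_k^2\,O\big(Z_{k-l}+\Gamma+\theta_k\sigma_{k-l}^2\big),$$

where terms with negative indices are zero. Inserting these bounds into (2) and (4) yields

$$n\cdot b_{k+1}=\tau_k(n^TE_kn)\,n\cdot b_k+n^TD_kx_{k+1}+g_k^2\,O(\theta_kg_k+\Gamma), \tag{9}$$

$$m\cdot b_{k+1}=\tau_k\,m\cdot b_k+g_k^2\big[O(\theta'_kg_k)+O^*((\eta^{0.99}+\theta_k)^2)\big].$$

Similarly, $\beta_{k+1}=\tau_k\beta_k$ and, by (3), $a_ka_{k+1}=h\beta_k$, both with relative error $O(g_k+\eta^{0.9})$. Hence $a_{k+2}=a_{k+1}+a_k$ to the same accuracy. These errors have negligible sum, which gives the required sizes and the formula for $r$. Since $|n^TE_kn|\le1+O(1/l)$,

$$\theta_{k+1}\le\big(1+O(g_k+\sigma_{k-l}^2+1/l)\big)\theta_k+O(\Gamma+Z_{k-l}). \tag{10}$$

The factors have bounded product, so $\theta_k=O(\theta)$. The recursion for $m\cdot b_k$ then gives $\theta_k'\prec\eta^{1.98}$. This closes the induction.

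At $k=k_2$ only new rows remain. Their bounds and $b_k=-H_kP_{k-1}x_k$ give

$$H_kP_{k-1}=(\beta_k/h)\,dd^T+O(g_k^3).$$

This matrix has a simple eigenvalue of order $g_k^2$, with unit eigenvector $d'=d+O(g_k)$. The eigenvalue equation and the row bounds give $n\cdot d'=O(\theta)$ and $m\cdot d'\prec\eta^{1.98}$. Take $V=\operatorname{span}(u_{k-1},d')$.

The projections of $n$ and $m$ on $V^\perp$ span that space. Their products with $w_j$ are $O(\theta r_j)$ and $O^*(\eta^{1.98}r_j)$ respectively. The projections of $u,d$ are $O(\theta)$. This proves the claims on $\psi$ and $p$. Finally, $|r|\asymp g_k=\omega e^{O(\sqrt l)}$ and $a_{k+1}/a_k=R+O(g_k)$, which give the two conditions of (7). ∎

### 4.5 One cycle

**Lemma 6 (A cycle simulates the reduced method)** *Let $k_0$ be regular, and let $X,\vartheta,\log h$ have imaginary parts at most $l^{-3}$. Put $\rho_*=\eta^2(1+y^TKy)$. Suppose that, for an integer $j_0\ge0$,*

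$$S=h\,\Sigma(\vartheta+j_0)/\sqrt{\rho_*}$$

*has modulus in $[1,30]$. Then a later time, depending only on $k_0,j_0,l$, is regular, with*

$$X^+\simeq G_{\Theta(\vartheta+j_0)}(X),\qquad (h^+)^2\simeq(y^+-y)\cdot(y^+-y),\qquad \vartheta^+\simeq C_l+\log_R\frac{\sqrt{\rho_*}\,(1/S+S/R)}{h^+}.$$

*Here $C_l$ depends only on $l$, and the new rescaling factor is $\simeq1$. If $h=O(1)$, then $\delta_k=O(1)$ throughout the cycle.*

*Proof.* **Step 1: a scalar model.** Consider the following recursion, with $\bar\nu=1-\nu$:

$$\begin{gathered}
\Delta^2=a^2+\beta^2,\qquad a'=\frac{\bar\nu\beta^2/\nu+\rho}{\Delta},\qquad\tau=1+\frac{a'}\Delta,\qquad\beta'=\frac{\tau\bar\nu\beta a}{\Delta},\\
\bar\nu'=\frac{\bar\nu a^2}{\Delta^2},\qquad\nu'=\nu+\frac{\bar\nu\beta^2}{\Delta^2},\qquad\rho'=\rho+\frac{\rho^2}{a^2+\beta^2/\nu}.
\end{gathered} \tag{11}$$

Start it from $a_{k_0}$, $\beta=d\cdot s_{k_0}$, $\nu=\beta/h$ and $\rho=p^TH_{k_0}p\simeq\rho_*$. The recursion has no subtractions. When all arguments are small, one step therefore amplifies relative errors by at most a constant.

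If $\rho$ is replaced by zero, then $t_k=\beta_k/a_k$ satisfies $t_kt_{k-1}=\nu_k$ and (6). By (7), it starts within relative error $O(\omega^{1/3})$ of $T(\vartheta+k-k_0)$. This error keeps its order while $t_k$ is small and growing geometrically. Only $\Theta(\sqrt l)$ further steps remain until $k_*=k_0+j_0$, by Lemma 4. Thus, up to $k_*$,

$$t_k\simeq T(\vartheta+k-k_0),\qquad \Delta_k\simeq h\Sigma(\vartheta+k-k_0).$$

All arguments are $o(1)$, and $|\bar\nu_{k_*}|=e^{-\Theta(\sqrt l)}$.

Restoring $\rho$ perturbs step $k<k_*$ by a relative amount $O(\eta^2/(\Delta_k\Delta_{k+1}))$. This is $O(\eta)$ while $t_k$ is small, and $O(e^{-c\sqrt l(k_*-k)})$ afterwards. Its total effect is negligible. From $k_*$ on, (11) gives

$$\Delta_{k_*}\simeq S\sqrt{\rho_*},\quad\Delta_{k_*+1}\simeq\sqrt{\rho_*}/S,\quad\Delta_{k+2}\simeq\Delta_{k+1}+\Delta_k,\quad t_{k+1}=O(e^{-c\sqrt l}t_k). \tag{12}$$

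Fix $C_0$ so that $|t_{k_1}|\le\eta^2$ at $k_1=k_*+\lceil C_0\sqrt l\rceil$. Then $k_1-k_0=O(l^{2/3})$. For $k_0\le i\le k\le k_1+1$, the model satisfies

$$\tau_k=O(1),\quad 1\prec\nu_k,\bar\nu_k,\tau_k-1,\quad\eta\prec\Delta_k\prec\Delta_i\prec h,\quad\eta^2\prec\rho_i\prec\eta^2,\quad\rho_i=O(\Delta_k^2).$$

**Step 2: the iterates follow the model.** Let $\Pi$ and $Q$ project on $V$ and $V^\perp$. Let $n_k\in V$ be the positively oriented unit normal to $u_{k-1}$. Let $c_k\in x_k+V$ solve $\Pi H_kc_k=0$. The true scalars are $a_k$ and

$$\beta_k=n_k\cdot s_k,\qquad\nu_k=n_k^TH_kn_k,\qquad\rho_k=c_k^TH_kc_k.$$

For $\psi\perp V$ with $\|\psi\|\le1$, put $M_k(\psi)=\sum_{k_0\le i<k}|\psi\cdot u_i|$. We prove by induction that

$$M_k(\psi)\le\eta^{0.9},\qquad|Qx_k-p|\le\eta^{0.6},\qquad|x_k\cdot w_j|\le l^3|\Delta_k|, \tag{13}$$

and that the true scalars match the model to relative error $\eta^{1/2}$. After $k_*$, the error in $\beta_k$ is measured relative to $\Delta_k$. The slack in these hypotheses keeps the factors hidden in $O^*$ from accumulating.

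*Components outside $V$.* For $j<k_0$, write $w_j=\Psi w_j^0$, where $w_j^0$ is the row at time $k_0$ and $\Psi=P_{k-1}\cdots P_{k_0}$. Then $\psi\cdot w_j=\psi\cdot w_j^0+O(M_k|w_j^0|)$. For later rows, $\psi\cdot w_j=O(M_k)$. Consider

$$v=\sum_{j<k_0,\ j\text{ still stored}}(\psi\cdot w_j^0)\,w_j^0.$$

Invariance of $V^\perp$ and (8) give $H_{k_0}\psi\prec\eta^{1.98}$. Every row discarded during this step of the proof has $r_j\prec\eta$. Therefore $v\prec\eta^{1.98}$ and $p\cdot v\prec\eta^{2.29}$. Both $\Psi^Tx_k$ and $\Phi_k^Tx_k$ equal $Qx_k+O^*(\Delta_k)$. Formula (2) now gives

$$\psi\cdot s_k=-\psi^TAp+O(l^4\Delta_kM_k)+O^*(\eta^{1.98}|\Delta_k|+\eta^{2.29}).$$

Since $l^{O(l^{2/3})}=e^{o(l)}$, it follows that

$$M_{k+1}(\psi)\prec\eta^{1.98}+\frac{|\psi^TAp|+\eta^{2.29}}{|\Delta_k|}\prec\eta. \tag{14}$$

In particular, $Qs_k\prec\eta^{1.98}|h|+\eta^2\prec\eta^{0.63}$. This proves the first two bounds in (13) at the next time. With the convention $r_j=1$ for $j\ge k_0-1$, the same expansions give

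$$H_k\psi\prec\eta,\quad QH_k\psi\prec\eta^{1.98},\quad x_k\cdot w_j\prec r_j\Delta_k,\quad D_k\prec\eta^2,\quad D_kx_{k+1}\prec\eta^2\Delta_k. \tag{15}$$

*Components inside $V$.* Since $E_ku_{k-1}=0$ and $Qu_{k-1}\prec\eta$,

$$\Pi E_k\Pi=\bar\nu_kn_kn_k^T+O^*(\eta^2),\qquad n_k\cdot n_{k+1}=a_k/\Delta_k+O^*(\eta^2).$$

Also $\Pi H_k(x_k-c_k)=-\Pi s_k$, so $\delta_k-\rho_k=(a_k^2+\beta_k^2/\nu_k)(1+O^*(\eta^2))$. With Proposition 1, this gives all equations of (11) except the last. The errors are relative errors $O^*(\eta^2)$, and an additive error $O^*(\eta^2\Delta_k)$ in $\beta_{k+1}$.

For the last equation, put $\upsilon=\rho_k/(\delta_k-\rho_k)$ and $c'=c_k-\upsilon(x_k-c_k)$. From $s_k\cdot c_k=-\rho_k$ we obtain the exact identities

$$u_k\cdot c'=0,\qquad(H_{k+1}+D_k)c'=(1+\upsilon)P_kH_kc_k,\qquad c'\cdot H_kc_k=\rho_k.$$

Here $c_k$ and $c'$ equal $Qx_k+O^*(\eta)$. Hence $H_kc_k\prec\eta^{1.98}$, $D_kc'\prec\eta^{2.9}$ and $c'^TD_kc'\prec\eta^{3.9}$. Using (15),

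$$c_{k+1}=c'+Qs_k+O^*(\eta^{1.6}),\qquad\rho_{k+1}=(1+\upsilon)\rho_k+O^*(\eta^{2.6}).$$

All these errors are amplified by at most $e^{O(l^{2/3})}$. This proves the comparison with the model, and also $\beta_{k_1}\prec\eta^3$.

*The last bound in (13).* We have $(x_k-c_k)\cdot w_j=O(l\Delta_k)$. Indeed, $\beta_k/\nu_k=O(\Delta_k)$ except during the initial growth of $t_k$. During that growth it is $O(\Delta_k/t_k)$, while $w_j=O(lt_k)$ for $j\le k-2$. Thus each step increases $\max_j|c_k\cdot w_j|$ by $O(l\rho_k/\Delta_k)+O^*(\eta^{1.6})$. This maximum starts below $\eta^{1.3}$, so it remains $O(l^2\Delta_k)$. The directions $u_k$ remain nearly real, since they rotate in $V$ by the angles $\arctan t_k$, up to negligible errors. The induction is complete.

**Step 3: the next plane.** Define

$$p'=p-\frac{p^TAp}{QAp\cdot QAp}\,QAp.$$

Then $p'^TAp=0$, and $(p',p'-p)$ is an orthogonal basis of $V^\perp$. The plane $V^\perp$ is within $O(\sqrt{\bar q})$ of the span of $u\times d$ and the fourth axis. Therefore $p'\simeq(y^+,\bar q^{-1/2})$.

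For $b=b_{k_1}$, Step 2 gives $Qb\prec\eta^2$ and $\Pi b\prec\eta^3$. Applying (14) to $p'$ gives $p'\cdot b\prec\eta^{2.29}$. Since $x_{k_1}-p'$ is bounded, (3) shows that $|b|\ge c\eta^2$. Hence $b$ is parallel to a unit vector $\tilde d$ that is negligibly close to the direction of $p'-p$ and satisfies $\Pi\tilde d\prec\eta$.

Apply Lemma 5 with $u_{k_1-1}$ and $\tilde d$. For $n$ take the normalized projection of $n_{k_1}$ orthogonally to $\tilde d$. For $m$ take the component of $x_{k_1}$ orthogonal to these three vectors. Then $\zeta=1$, $\xi\prec\eta$ and $m\simeq p'$. By (8), (14) and (15),

$$\sigma_j=O(lr_j),\qquad x_{k_1}\cdot w_j\prec\eta r_j,\qquad\alpha_j=O(\eta^{0.99}r_j)\mathbf 1_{j\le k_0-2}+O^*(\eta r_j).$$

Since $r_j\prec g_{j+l}$, the hypotheses hold. Moreover $\sum_{j\le k_0-2}r_j^2=O(\omega)$, so

$$\theta=O(l^2\omega\eta^{0.99})+O^*(\eta)=o(\eta^{0.99}).$$

This restores (8). The remaining claims follow from Lemma 5, (12) and the boundedness of $\Sigma$. ∎

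### 4.6 Starting from an empty memory

An *arc* is a holomorphic family of problems with a common regular time, parametrized by the phase on a rectangle $[\vartheta_0,\vartheta_0+2]+i[-l^{-4},l^{-4}]$. We require real data and $h>0$ for real phases, and

$$|dX/d\vartheta|\le l^{-1/2},\qquad|d\log h/d\vartheta|\le l^{1/2}.$$

Choose an orthonormal basis of $\mathbb R^3$ with $e_2=-\bar y/|\bar y|$, $Ke_1=\lambda e_1$ and $K_{23}<0$.

**Lemma 7 (The first arc)** *There is an arc of runs started with empty memory whose states are $\simeq(\bar y,-e_1,e_3)$.*

*Proof.* Let $\gamma\asymp\eta^{1/3}$ have argument $O(l^{-3})$. Let $\zeta_0=O(\gamma^4/\omega^2)$ be chosen below. Take

$$J=\begin{pmatrix}\lambda&-\gamma&0&0\\-\gamma&K_{22}&K_{23}&0\\0&K_{23}&K_{33}&\zeta_0\sqrt{\bar q}\\0&0&\zeta_0\sqrt{\bar q}&\bar q\end{pmatrix},\qquad x_0=-\frac\lambda\gamma J^{-1}e_1.$$

Then $x_0=p_0-h_1e_1-h_2e_2$, where $p_0=h_3(\zeta_0m_0-e_3)$ and $m_0=e_4/\sqrt{\bar q}$. We have $h_1\simeq1/\gamma$, and $h_2,h_3$ are negligibly close to positive constants. Put $\tan\varphi=h_2/h_1$ and $\rho_0=p_0^TAp_0\asymp\eta^2$.

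*The first steps.* Direct substitution gives $u_0=e_1$ and

$$s_1=(h_1-\eta^2\lambda/\gamma)e_1+\eta^2\gamma h_1e_2,\qquad s_2=\eta^2\gamma(h_2e_1+h_1e_2)+O(\eta^4).$$

Applying $P_2P_1P_2$ to $-h_2e_2$, we get

$$x_4=p_0+h_2\sin^3\!\varphi\,(e_1\cos\varphi-e_2\sin\varphi)+O(\eta^2),\qquad u_3=e_2+O(\gamma^3).$$

Up to $O(\eta^2)$, the matrix $E_4$ is the projection on $\operatorname{span}(e_3,e_4)$ plus $O(\gamma^2)vv^T$, where $v=e_1+O(\gamma^3)e_2$. Hence

$$\Delta_4\simeq h_2\varphi^3,\qquad u_4=-e_1+\varphi e_2+O(\gamma^2),\qquad P_4v=O(\gamma).$$

For $\psi\in\{e_3,m_0,p_0\}$ we have $\psi\cdot u_j=O(\eta^2)$ when $j\le3$. Therefore $\psi\cdot s_4=-\psi^TAp_0+O(\eta^3)$. Note that $m_0^TAp_0=0$. Two applications of (4), together with (3), give $b_5=O(\eta^2)$ and

$$a_5\simeq\rho_0/\Delta_4,\qquad a_6\simeq\Delta_4+a_5,\qquad a_7\simeq a_5+a_6.$$

They also show that the direction of $b_6$ is $d=P_5P_4e_3+O(\gamma^4)$, with $m_0\cdot d=O(\eta)$.

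At $k_1=6$, obtain $n$ and $m$ by orthogonalizing $w_3$ and $m_0$ successively against $u_5,d$, normalizing only $n$. Put $B=\varphi a_5\asymp\gamma^4$. The preceding formulas and (3) give:

| $j$ | $\sigma_j$ | $\alpha_j$ | $n\cdot w_j$ | $x_6\cdot w_j$ |
|---|---|---|---|---|
| $0,2,4$ | $O(\gamma^2)$ | $O(\eta)$ | $O(\gamma^2)$ | $O(\eta)$ |
| $1$ | $O(\gamma)$ | $O(\eta)$ | $\simeq\varphi$ | $\simeq-a_5$ |
| $3$ | $O(1)$ | $O(B)$ | $\simeq1$ | $\simeq B$ |

Lemma 5 applies with $h\simeq h_3$, $\xi=O(B)$, $\Gamma=O(B)$ and $\theta=O(B/\omega^2)$.

*The effect of discarding the first pairs.* By (10), $n\cdot b_k$ is negligible relative to $B$ up to $k=l+1$, and the last two columns of the table remain valid. We now use (9), with $\tau_k\simeq R^2$.

Discarding $w_1$ gives $n\cdot b_{l+2}\simeq-B$. By (3), this changes $x\cdot w_3$ to $\simeq(1-R^2)B=-RB$. While $w_3$ is stored, $n^TE_kn$ is negligible, so $n\cdot b_{l+3}$ is negligible relative to $B$. Discarding $w_3$ gives $n\cdot b_{l+4}\simeq-RB$ and makes $n^TE_kn\simeq1$. Thus $n\cdot b_{l+5}\simeq-R^3B$.

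At $k_2=l+5$, the vector $b_{k_2}+H_{k_2}p$ is parallel to $d'$ and has length $\simeq r^2h/R$. We also have $H_{k_2}p\prec\eta^{1.98}\|p\|$ and $n\cdot x_{k_2}=O(B)$. It follows that

$$n\cdot p\simeq h\,(n\cdot d')\simeq-R^4B/r^2.$$

The components of $p$ along $u,d$ are $O(\theta\|p\|)$.

Set $S=\Delta_4/\sqrt{\rho_0}$. Up to positive constant factors and negligible relative errors, $S$, $B$ and $r$ equal $\gamma^3/\eta$, $\gamma\eta/S$ and $\omega(1/S+S/R)$. These leading expressions do not involve $\zeta_0$. Use them to define $\zeta_0$ as a holomorphic function of $\gamma$ with

$$\zeta_0h_3|\bar y|\simeq R^4B/r^2.$$

Since $\bar q/\zeta_0$ is negligible, $p_4\simeq(x_0)_4=\zeta_0h_3/\sqrt{\bar q}$. After rescaling, $y\simeq\bar y$ and $|h|\asymp\omega^2\eta^{-4/3}$. Since $\theta\prec\eta^{4/3}$, conditions (7) and (8) hold.

Finally, let $S$ range over $[2,20]$. The phase covers an interval of length greater than $4$. By Cauchy's estimate, its derivative in $\log\gamma$ is nearly positive and bounded above and below, and the derivative of the state is negligible. Inverting the phase gives an arc. ∎

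### 4.7 Proof of Theorem 2

**Selecting an angle.** Fix a tolerance. We claim that, for large $l$, every arc and every angle $\chi$ admit a subfamily that is an arc at the next regular time, and whose states are within this tolerance of $G_\chi(X)$.

By Lemma 4, there is a short interval $I$ on which $\Theta_\infty$ is close to $\chi$ and $\Lambda'$ does not vanish. Finitely many such intervals serve all angles. Along the arc, $\log(h/\eta)\asymp l$, with variation $O(\sqrt l)$. Choose an integer $i\asymp\sqrt l$ such that $\log\Sigma=\log(\eta/h)+O(\sqrt l)$ at the midpoint of $I+8i$. Choose $j_0$ so that $I+8i-j_0$ lies inside the phase interval.

On this interval, Lemma 4 gives $|d\log S/d\vartheta|\asymp l$, and $\log S=O(\sqrt l)$ at the midpoint. So $S$ covers $[2,20]$ on a subinterval. Lemma 6 applies on its complex neighborhood of radius $l^{-4}$. By Cauchy's estimate, the negligible errors in that lemma have negligible derivatives on the neighborhood of half this radius.

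Consequently, $d\vartheta^+/d\vartheta$ has modulus of order $l$ and is nearly real, with constant sign. The derivatives of $X^+$ and $\log h^+$ are $O(1)$. The map $\vartheta\mapsto\vartheta^+$ is therefore injective on a rectangle, and its image contains a rectangle of the required size. In the new phase, $X^+$ and $\log h^+$ have derivatives $O(1/l)$. This proves the claim.

**Selecting the problem.** Choose the tolerance so small that following any plan of Lemma 3 with these errors ends in the neighborhood of $X^*$ given by that lemma. Start from the arc of Lemma 7 and follow such plans forever. The real parameters $\gamma$ form nested nonempty compact intervals. A common point gives a real problem with infinitely many regular times, and $h=O(1)$ from the second one onwards.

For large $l$, we have $qI\preceq A$ and $l|A|\le1$. By Proposition 1, the sequence we have studied is exactly the QuickeNing sequence, and $|x_k|$ is nonincreasing.

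**The rate.** In the original scale,

$$\frac{(x_0)_4^2}{h_1^2}\asymp\frac{\eta^{10/3}}{\omega^4\bar q}\longrightarrow\infty.$$

Also $p_4\simeq(x_0)_4$ at the first two regular times. Hence $|x_k|^2\ge(1-o(1))|x_0|^2$ up to the second one. In every later cycle, after rescaling, $\delta_k=O(1)$ and $|x_k|^2\ge1/(2\bar q)$. Therefore

$$|x_{k+1}|^2\ge|x_k|^2-2\delta_k\ge(1-C\bar q)|x_k|^2.$$

Since $R^2<3$, we have $C\bar q=R^{2l+o(l)}q\le3^lq$ for large $l$. In our variables,

$$f(z_k)-f^*=\tfrac12x_k^T(I-A)x_k,\qquad f(x_0)-f^*=\tfrac12x_0^T(I-A)^{-1}x_0,$$

and $|A|=o(1)$. The theorem follows. ∎

## 5 Discussion

For large fixed memories, no analysis of QuickeNing can recover the Catalyst rate on all quadratics, even with exact sub-problems. The same conclusion holds for the L-BFGS variant with a line search in [6], since its first trial point is always accepted here.

The result has three limitations: (i) $l_0$ is not explicit and is presumably far above the memories used in practice; (ii) the problem is finely tuned and the arithmetic is exact, so we make no claim about typical runs; (iii) the proof uses the fixed initial matrix $I/\kappa$ of [5] and does not cover adaptive rescaling.
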